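# Smoothed Complexity of a Finite Penalty-Proximal Method for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pivoting form of the penalty-proximal method, with a fixed proximal center, for linear programs with $N$ variables and $m\ge N$ inequalities. The constraints are arbitrary rows of norm at most one, perturbed by Gaussian noise of known standard deviation $\sigma$. Up to factors logarithmic in $m$ and $1/\sigma$, the method solves the program exactly in an expected number of pivots at most $N+\sqrt N/\sigma$. For $\sigma\ge2^{-N/4}$, this order is attained, again up to logarithms, on instances with $m\le 2N$. A variant also satisfies the bound $N+N^{5/4}\sigma^{-1/2}$ in the same sense. The best bound known to us for the simplex method in this model has order $N^{11/4}\sigma^{-1/2}$.

**Key Words.** Linear programming, exact penalty methods, proximal methods, parametric quadratic programming, smoothed analysis.

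## 1. Introduction

Let $m\ge N\ge2$, and let $c\in\mathbb R^N$ be a unit vector. We consider the linear program

$$(\mathrm P)\qquad \inf\{\langle c,x\rangle: x\in C\},\qquad C=\{x:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}.$$

The penalty-proximal method of Auslender, Crouzeix, and Fedit (Ref. 1) minimizes successive functions of the form

$$\langle c,x\rangle+\Phi_k(x)+(1/2t)\|x-\bar x\|^2, \tag{1}$$

where $\Phi_k$ is an exterior penalty. They proved finite convergence for (P) with an exact penalty, exact steps, and Slater's condition. They also suggested that, with a finite quadratic programming subroutine, the method could compete with the simplex method. No estimate of the work was given.

We prove such an estimate for the following form of the method. The center $\bar x=0$ is kept fixed, as in Mangasarian's regularization (Ref. 2), and the parameters vary continuously. The minimizer then describes a polygonal path, which is followed by the parametric active-set method (Ref. 3). A *pivot* adds one constraint to the active set or removes one. It costs $O(mN)$ arithmetic operations, as does a dense simplex pivot.

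Paths of this kind can have exponentially many pieces (Refs. 4–5), like simplex paths. We therefore make the comparison in the *smoothed model* of Spielman and Teng (Ref. 6). The rows $h_i=(a_i,-b_i)$ are independent, and

$$h_i\sim\mathcal N(\bar h_i,\sigma^2\mathrm{Id}),\qquad \|\bar h_i\|\le1. \tag{2}$$

The means and the objective $c$ are arbitrary and nonrandom. The program may be infeasible or unbounded.

For the simplex method, the estimate of Ref. 6 was improved by Vershynin (Ref. 7), Dadush and Huiberts (Ref. 8), and Huiberts, Lee, and Zhang (Ref. 9). The best result known to us is due to Bach and Huiberts (Ref. 10), who obtain $O(N^{11/4}\sigma^{-1/2}\log^{7/4}m)$ expected pivots for small $\sigma$. These bounds are far from the roughly linear growth observed in practice. Even for Gaussian constraint normals with mean zero, the shadow followed by these methods has order $N^{3/2}\sqrt{\log m}$ vertices as $m\to\infty$ (Borgwardt, Ref. 11).

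Set
$$\lambda=\log(2m),\qquad L=\log(2m+m/\sigma).$$
The letter $K$ denotes a positive absolute constant, which may change from line to line. Our algorithms use exact real arithmetic and are given $\sigma$. Under (2), we prove the following.

(i) Algorithm 1 below almost surely finds an optimal solution, or establishes infeasibility or unboundedness. Its expected number of pivots, including the search for a feasible point, is at most
$$K\big(N+\sqrt N/\sigma\big)L^3. \tag{3}$$

(ii) If $\sigma\ge2^{-N/4}$, there are instances with $N\le m\le2N$ on which this expectation is at least $K^{-1}\big(N+\sqrt N/(\sigma L^4)\big)$.

(iii) A variant, Algorithm 2, satisfies both (3) and the bound $K(N+N^{5/4}\sigma^{-1/2})L^3$.

The noise in a row has norm about $\sigma\sqrt N$. When this norm is a fixed positive number, however small, (3) is linear in $N$ up to logarithms.

The closest work on quadratic paths concerns the lasso. Li and Singer (Ref. 12) proved a polynomial smoothed bound. Sharma (Ref. 13, Appendix J.3) counts lasso breakpoints by deleting one column and applying the Rice formula, and our Lemma 2.2 uses the same device. By itself, it gives only order $m(1+1/\sigma)$ pivots for each doubling of $t$.

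The main step is Lemma 2.4. Roughly, it shows that the nearly active constraints are, on average, almost orthogonal to the current face, however the means are chosen. Its proof combines the sampling and compression arguments of Refs. 14–15 with a covering argument of Zhang (Ref. 16). The lower bound uses the sign-changing argument of Adler and Haimovich (see Ref. 17) and a folding construction in the spirit of Refs. 18 and 9. For (iii), we borrow from Ref. 10 the idea of balancing random slacks against random multipliers.

## 2. Theoretical Results

In this section, $n\in\{N,N+1\}$, $c\in\mathbb R^n$ is a fixed unit vector, and
$$Q=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i=1,\dots,m\}$$
has rows distributed as in (2). Let $x(y)$ be the projection of $y$ on $Q$. Deleting the constraints in a set $J$ gives $Q^J$ and $x^J(y)$; we write $Q^i,x^i$ when $J=\{i\}$. Counts and integrands attached to an empty polyhedron are zero. Put
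$$\omega(x)=(1+\|x\|^2)^{1/2},\qquad \nu(x)=(x,1)/\omega(x).$$

Almost surely, the constraints that are tight at any point of $Q$ have linearly independent normals. The multipliers $u_i(y)\ge0$ in
$$y-x(y)=\sum_i u_i(y)a_i$$
are then unique and continuous. The *active set* $I(y)=\{i:u_i(y)>0\}$ has at most $n$ elements. By uniqueness, $i\in I(y)$ if and only if $x^i(y)$ violates constraint $i$. If $Q=\emptyset$, Helly's theorem shows that at most $n+1$ of the sets $Q^i$ are nonempty. In all cases,

$$\#\{i:Q^i\neq\emptyset,\ \langle a_i,x^i(y)\rangle>b_i\}\le n+1. \tag{4}$$

Let $\varphi$ and $F$ be the standard normal density and distribution function. We have

$$\varphi(\mu)\le5\sqrt\lambda\,F(\mu)F(-\mu)+1/m,\qquad \mu\in\mathbb R. \tag{5}$$

For $|\mu|\ge\sqrt{2\lambda}$, the last term suffices. Otherwise, use $F(|\mu|)\ge1/2$ and the Mills ratio bound $\varphi(\mu)\le(1+|\mu|)F(-|\mu|)$.

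We also recall that the operator norm of a $p\times q$ standard Gaussian matrix exceeds $\sqrt p+\sqrt q+r$ with probability at most $e^{-r^2/2}$ (Ref. 19).

Let $y(s)$ be a fixed affine function of $s\in\mathbb R$. We call $s$ a *breakpoint* if some constraint is tight at $x(y(s))$ with zero multiplier.

**Lemma 2.1.** Almost surely, there are finitely many breakpoints, and a prescribed value of $s$ is not one of them. The active set is constant between breakpoints. At a breakpoint, exactly one constraint $i$ is tight with zero multiplier. Let $I$ be the active set there, and let $P$ be the orthogonal projector on $\{a_j:j\in I\}^\perp$. Near the breakpoint:

(a) $x^i(y(s))$ is affine, with derivative $Py'$;

(b) $r(s)=\langle a_i,x^i(y(s))\rangle-b_i$ has nonzero slope;

(c) $u_i=r^+/\|Pa_i\|^2$, and only $i$ enters or leaves the active set.

**Proof.** For $|I|\le n$, let $x_I(s)$ be the projection of $y(s)$ on $\{x:\langle a_j,x\rangle=b_j,\ j\in I\}$. For $i\notin I$, set
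$$r_{I,i}(s)=\langle a_i,x_I(s)\rangle-b_i.$$
The first term does not involve $b_i$. Hence this affine function almost surely does not vanish at a prescribed point, and has at most one root. For $j\notin I\cup\{i\}$, the root does not depend on $b_j$, so it is almost surely not a root of $r_{I,j}$. This proves finiteness and the uniqueness of $i$.

Positive slacks and positive multipliers remain positive locally. Thus the active set is constant between breakpoints, and $x^i=x_I$ near a breakpoint. Where $r>0$, the optimality conditions give $x=x_I-u_iPa_i$, and (c) follows. □

Consider now the *proximal path*
$$x_t=x(-tc),\qquad t\ge0.$$
For $t>0$, this point minimizes $\langle c,x\rangle+\|x\|^2/2t$ on $Q$. Let $B(S)$ be the number of its breakpoints in an interval $S$. Put $\nu_t=\nu(x_t)$ and $\nu^i_t=\nu(x^i(-tc))$.

Between breakpoints, with $P$ the projector associated with the active set, we have $\dot x_t=-Pc$ and $P(x_t+tc)=0$. Therefore,

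$$\|\dot x_t\|\le\min(1,\|x_t\|/t),\qquad \|\dot\nu_t\|\le\|\dot x_t\|/\omega(x_t)\le\kappa(t):=\min(1,1/t). \tag{6}$$

The same bounds hold for each $Q^i$.

**Lemma 2.2.** Set $\mu_i(t)=\langle\bar h_i,\nu^i_t\rangle/\sigma$. Then,

$$\mathbb E B(S)\le\int_S\sum_i\mathbb E\Big[\varphi(\mu_i(t))\Big(\frac{|\langle\bar h_i,\dot\nu^i_t\rangle|}{\sigma}+\|\dot\nu^i_t\|\Big)\Big]dt. \tag{7}$$

**Proof.** We may suppose that $S$ is bounded and open. By Lemma 2.1, each breakpoint with index $i$ is a simple zero of $\xi_i(t)=\langle h_i,\nu^i_t\rangle$. The number of these breakpoints is thus at most
$$\liminf_{\epsilon\to0}\frac1{2\epsilon}\int_S\mathbf 1\{|\xi_i|<\epsilon\}\,|\dot\xi_i|\,dt.$$

Condition on the other rows, which fixes the curve $\nu^i$. Since $\dot\nu^i_t\perp\nu^i_t$, the Gaussian variables $\xi_i(t)$ and $\dot\xi_i(t)$ are independent. The first has density $\varphi(\mu_i)/\sigma$ at zero. The second has mean absolute value at most $|\langle\bar h_i,\dot\nu^i_t\rangle|+\sigma\|\dot\nu^i_t\|$. Fatou's lemma and dominated convergence give (7). □

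For the next two lemmas, fix $y$ and write $I=I(y)$. Define
$$\Psi(\mu)=-\log F(-\mu),$$
so that $\Psi(\mu)\ge F(\mu)$. Set
$$W_i=\Psi\big(\langle\bar h_i,\nu(x(y))\rangle/\sigma\big)\quad(i\notin I),\qquad W_i=0\quad(i\in I).$$
For an inactive constraint, $W_i$ measures how likely a fresh copy of it would be to cut off $x(y)$.

**Lemma 2.3.** For every fixed $U\subset\{1,\dots,m\}$ and $s>0$,
$$\mathbb P\Big(\sum_{i\in U}W_i\ge\lambda|U\cap I|+s\Big)\le2e^{-s}.$$

**Proof.** Fix $J\subset U$, and consider the part of the event on which $U\cap I=J$. There, $x(y)$ equals $x^*=x^{U\setminus J}(y)$. Hence $x^*$ satisfies every constraint in $U\setminus J$, and
$$\Sigma:=\sum_{i\in U\setminus J}\Psi\big(\langle\bar h_i,\nu(x^*)\rangle/\sigma\big)\ge\lambda|J|+s.$$

Both $x^*$ and $\Sigma$ are determined by the rows outside $U\setminus J$. Given these rows, the probability that $x^*$ satisfies all the deleted constraints is exactly $e^{-\Sigma}$. This part of the event therefore has probability at most $(2m)^{-|J|}e^{-s}$. Sum over $J$, using $(1+1/(2m))^m<2$. □

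**Lemma 2.4.** Let $V=\{v\in\mathbb R^{n+1}:\|v\|\le1,\ \langle h_i,v\rangle=0\text{ for }i\in I\}$. Then,
$$\mathbb E\sum_iW_i\le K\lambda n,\qquad \mathbb E\sup_{v\in V}\sum_iW_i|\langle\bar h_i,v\rangle|\le K\big(\lambda\sqrt n+\lambda^{3/2}\sigma n\big).$$

**Proof.** (a) For an integer $k\ge1$, let $E_k$ consist of the vectors obtained by adding at most $k$ terms of the form $\pm k^{-1/2}\bar h_i$. This set is nonrandom, and $|E_k|\le(2m+1)^k$. For every $v$ with $\|v\|\le1$, there is $w\in E_k$ such that

$$\max_i|\langle\bar h_i,v-w\rangle|\le k^{-1/2}. \tag{8}$$

To see this, start from $w=0$. If (8) fails at $i$, add $\pm k^{-1/2}\bar h_i$ to $w$, with the sign of $\langle\bar h_i,v-w\rangle$. This lowers $\|v-w\|^2$ by more than $1/k$, so the process stops within $k$ steps.

Define $U_{k,w}=\{i:|\langle\bar h_i,w\rangle|\ge2k^{-1/2}\}$. Under (8),

$$\{i:|\langle\bar h_i,v\rangle|\ge3k^{-1/2}\}\subset U_{k,w}\subset\{i:|\langle\bar h_i,v\rangle|\ge k^{-1/2}\}. \tag{9}$$

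(b) Let $Z\ge0$ be the least number such that
$$\sum_iW_i\le\lambda n+Z,\qquad \sum_{i\in U_{k,w}}W_i\le\lambda|U_{k,w}\cap I|+3\lambda k+Z,$$
for all $k\ge1$ and $w\in E_k$. By Lemma 2.3,
$$\mathbb P(Z>s)\le2e^{-s}\Big(1+\sum_{k\ge1}(2m+1)^k(2m)^{-3k}\Big)\le4e^{-s}.$$
Thus $\mathbb EZ\le4$, which proves the first assertion.

(c) Let $H$ be the largest operator norm of a matrix formed by at most $n$ of the rows $h_i-\bar h_i$. There are at most $e^{\lambda n}$ such matrices, so the Gaussian norm bound gives $\mathbb EH^2\le K\sigma^2\lambda n$. For $v\in V$,
$$\sum_{i\in I}\langle\bar h_i,v\rangle^2=\sum_{i\in I}\langle h_i-\bar h_i,v\rangle^2\le H^2.$$
If $w$ satisfies (8), the second inclusion in (9) yields $|U_{k,w}\cap I|\le kH^2$.

Given $\theta\in(0,1]$, take $k=\lceil9/\theta^2\rceil\le10/\theta^2$. The first inclusion in (9) now gives
$$\sum_{i:\,|\langle\bar h_i,v\rangle|\ge\theta}W_i\le\min(X,Y/\theta^2),$$
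where
$$X=\lambda n+Z,\qquad Y=10(\lambda H^2+3\lambda+Z).$$
Integrating in $\theta$, we obtain $\sum_iW_i|\langle\bar h_i,v\rangle|\le2\sqrt{XY}$ for all $v\in V$. The inequality $\mathbb E\sqrt{XY}\le(\mathbb EX\,\mathbb EY)^{1/2}$ completes the proof. □

Since $\kappa$ is not integrable at infinity, large values of $t$ need a separate estimate. Set
$$\eta=\min(1,\sigma)\big/\big(4(n+1)\sqrt m\big).$$

**Lemma 2.5.** For $T\ge1$,
$$\mathbb E\int_T^\infty\|\dot\nu_t\|\,dt\le K\eta^{-3/2}T^{-1/8}.$$
The same bound holds for each $\nu^i$.

**Proof.** We use only that there are at most $m$ rows, so it suffices to treat $\nu$. Let $\Pi$ be the projection on the cone
$$\Gamma=\{p\in\mathbb R^{n+1}:\langle h_i,p\rangle\le0\text{ for all }i\}.$$
Let $d(z)$ be the dimension of the face whose relative interior contains $\Pi z$.

(a) We first show that, for each fixed unit vector $z$ and $\delta>0$,

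$$\mathbb P\big(\|\Pi z\|\le\delta,\ d(z)\ge2\big)\le K(\delta/\eta)^{3/2}. \tag{10}$$

We may assume that $\beta=\eta/(2\delta)\ge1$. Fix $\Gamma$, and let $z'$ have density proportional to $\exp(-\|z'-z\|/\eta)$.

The points that project into the relative interior of a face $G$ form the set $\operatorname{ri}G+G'$, where the normal cone $G'$ is orthogonal to $G$. Multiplying the component in $\operatorname{span}G$ by $\beta$ preserves this set. This map has Jacobian $\beta^{\dim G}$, and it moves the points of the set with $\|\Pi z'\|\le2\delta$ by at most $\eta$. At these points, the density changes by a factor at most $e$. Summing over the faces, we get
$$\mathbb P_{z'}\big(\|\Pi z'\|\le2\delta,\ d(z')\ge2\big)\le e\beta^{-2}.$$

Now average over $\Gamma$. Since $\mathbb E\|z'-z\|=(n+1)\eta$, Markov's inequality and Fubini's theorem give a nonrandom $z'$ with $\|z'-z\|\le2(n+1)\eta\le1/2$ for which the last event has probability at most $2e\beta^{-2}$. Put $z''=z'/\|z'\|$. Then $\|z''-z\|\le\sigma/\sqrt m$, and the event in (10), written for $z''$, has probability at most $2e\beta^{-2}$.

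Let $O$ be a rotation with $Oz=z''$ and $\|O-\mathrm{Id}\|=\|z''-z\|$. The event for $z$ and the rows $h_i$ is the event for $z''$ and the rows $Oh_i$. The joint law of the $Oh_i$ is that of the $h_i$, translated by a vector of norm at most $\sigma$. Its likelihood ratio therefore has fourth moment at most $e^6$. Hölder's inequality bounds the probability in (10) by $e^{3/2}(2e\beta^{-2})^{3/4}$, as required.

A dyadic decomposition of (10) gives

$$\mathbb E\big[\|\Pi z\|^{-1};\ 0<\|\Pi z\|\le\delta,\ d(z)\ge2\big]\le K\eta^{-3/2}\delta^{1/2}. \tag{11}$$

(b) Let $p(\alpha)=\Pi(-c,\alpha)$, with last coordinate $w(\alpha)$. On each of finitely many intervals, $p(\alpha)$ is the image of $(-c,\alpha)$ under the orthogonal projector on the span of a face. Hence $w'=\|p'\|^2\ge0$.

If $w>0$, minimizing over the section $wQ\times\{w\}$ of $\Gamma$ shows that $p=w\,(x_{1/w},1)$. Conversely, suppose that $Q\ne\emptyset$ and $t>0$. The optimality conditions give $w(\alpha)=1/t$ for $\alpha=(1-\sum_i u_i(-tc)b_i)/t$. Consequently,

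$$\int_T^\infty\|\dot\nu_t\|\,dt=\int_{\{0<w\le1/T\}}\big\|(p/\|p\|)'\big\|\,d\alpha. \tag{12}$$

Put $\delta=T^{-1/4}$ and $\rho(\alpha)=\|p(\alpha)\|/\sqrt{1+\alpha^2}$. We split the last integral in two.

Where $\rho\ge\delta$, we have $|\alpha|\le\|p\|/\delta$, and
$$\|p\|^2=\langle p,(-c,\alpha)\rangle\le\|p\|+|\alpha|/T\le2\|p\|.$$
Thus $|\alpha|\le2/\delta$. The integrand is at most $\sqrt{w'}/\delta$. By the Cauchy–Schwarz inequality, this part of (12) is at most
$$\delta^{-1}(4/\delta)^{1/2}T^{-1/2}=2T^{-1/8}.$$

Where $\rho<\delta$, the integrand vanishes if the face has dimension one. Otherwise, it is at most $1/((1+\alpha^2)\rho)$, because the unit vector $(-c,\alpha)/\sqrt{1+\alpha^2}$ has speed $1/(1+\alpha^2)$. By (11), the expectation of this part is at most $K\eta^{-3/2}\delta^{1/2}$. □

**Theorem 2.1.** Under (2), for every $\sigma>0$, the proximal path satisfies
$$\mathbb EB([0,\infty))\le K\big(\lambda^2n+\lambda^{3/2}\sqrt n/\sigma\big)L.$$

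**Proof.** Fix $t$, and insert (5) and $F\le\Psi$ in the integrand of (7). By (6), the terms $1/m$ contribute at most $(1+1/\sigma)\kappa(t)$ in total.

The factor $F(-\mu_i)$ is the conditional probability, given the other rows, that $x^i(-tc)$ satisfies constraint $i$. On this event, $Q\neq\emptyset$, $i$ is inactive, and almost surely $\nu^i=\nu$ near $t$. The remaining terms are therefore at most
$$5\sqrt\lambda\ \mathbb E\sum_iW_i\Big(\frac{|\langle\bar h_i,\dot\nu_t\rangle|}{\sigma}+\|\dot\nu_t\|\Big),$$
with $W_i$ taken at $y=-tc$. Active constraints remain tight near $t$, so $\dot\nu_t/\kappa(t)\in V$. By Lemma 2.4, the integrand of (7) is at most

$$K\big(\lambda^2n+\lambda^{3/2}\sqrt n/\sigma\big)\kappa(t). \tag{13}$$

Let $T$ be the least power of two with $T^{1/8}\ge m(1+1/\sigma)\eta^{-3/2}$. This choice and Lemmas 2.2 and 2.5 give

$$\log T\le KL,\qquad \mathbb EB([T,\infty))\le K. \tag{14}$$

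It remains to integrate (13) over $[0,T]$, where $\int_0^T\kappa=1+\log T$. □

We now return to (P). Draw independent weights $\gamma_i\sim\mathcal N(\sigma\sqrt{2\lambda},\sigma^2)$, and repeat the draw until all are positive. Each draw succeeds with probability at least $1-me^{-\lambda}=1/2$. Define
$$\hat C=\{(x,z)\in\mathbb R^{N+1}:\langle a_i,x\rangle-\gamma_iz\le b_i,\ i=1,\dots,m\}.$$

**Algorithm 1.**

*Phase I.* If $0\in C$, go to Phase II with an empty active set. Otherwise, start at some $k<\min_i b_i/\gamma_i$, with an empty active set. Follow the projection $(\hat x_k,z_k)$ of $(0,-k)$ on $\hat C$ as $k$ increases, until $z_k=0$. If this never happens, declare (P) infeasible.

*Phase II.* Keeping the current active set, follow the projection of $-tc$ on $C$ from $t=0$ to its last piece, $x^*+td$. If $d=0$, return $x^*$. Otherwise, declare (P) unbounded along $d$.

**Remark 2.1.** Both phases solve problems of type (1). Set
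$$\phi(x)=\max_i(\langle a_i,x\rangle-b_i)^+/\gamma_i,\qquad \Phi_k=k\phi+\phi^2/2\quad(k\ge0).$$
These exact penalties satisfy conditions (H1)–(H3) of Ref. 1. While $k\ge0$ and $z_k\ge0$, eliminating $z$ shows that $\hat x_k$ minimizes $\Phi_k(x)+\|x\|^2/2$. In Phase II, $x_t$ minimizes (1), with $\bar x=0$, for every $k\ge\sum_i\gamma_iu_i/t$.

**Theorem 2.2.** Under (2), Algorithm 1 almost surely terminates with a correct answer. Its expected number of pivots is at most $K(N+\sqrt N/\sigma)L^3$.

**Proof.** Suppose that the projection of a point $(y,y_{N+1})$ on $\hat C$ has the form $(x,0)$. The optimality conditions then show that $x$ is the projection of $y$ on $C$, with the same multipliers. Thus Phase II starts correctly.

Conversely, suppose that $C\ne\emptyset$, and let $u$ be the multipliers of the projection of $0$ on $C$. The same conditions give $z_k=0$ at $k=\sum_i\gamma_iu_i$. Hence a declaration of infeasibility is correct. The test is finite, since $z_k$ is piecewise affine.

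If $d=0$, then $-c-x^*/t$ is normal to $C$ at $x^*$ for all large $t$, so $x^*$ is optimal. Otherwise, $d=-Pc$ is a recession direction of $C$, and $\langle c,d\rangle=-\|d\|^2<0$.

By Lemma 2.1, each breakpoint costs one pivot. Theorem 2.1 bounds Phase II. For Phase I, omit the conditioning on $\gamma>0$; this loses at most a factor of two. After its rows are divided by $1+\sigma\sqrt{2\lambda}$, the polyhedron $\hat C$ satisfies (2), with $n=N+1$ and

$$1/\hat\sigma=1/\sigma+\sqrt{2\lambda}. \tag{15}$$

The line $(0,-k)$ consists of two rays from the origin. Applying Theorem 2.1 to each of them gives the stated bound. □

We next show that both terms of this bound are needed.

**Theorem 2.3.** Let $N\ge2$ and $\sigma\ge2^{-N/4}$. There are $m\in[N,2N]$, a unit vector $c$, and means as in (2), for which the expected number of pivots in Phase II is at least
$$K^{-1}\Big(N+\frac{\sqrt N}{\sigma\log^4(2+1/\sigma)}\Big).$$

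**Proof.** It suffices to obtain the two terms on separate instances.

(a) Take $m=N$ and $\bar h_i=0$. There are $N2^{N-1}$ pairs $(I,i)$ with $i\notin I$. For each pair, the function $r_{I,i}$ in the proof of Lemma 2.1 almost surely has one root. By the symmetry $b\mapsto-b$, the root is positive with probability $1/2$.

The root is a breakpoint for this pair if the other $N-1$ multipliers or slacks of $x_I$ are positive there. These numbers are almost surely nonzero, as in that proof. Changing the sign of row $j\ne i$ changes the sign of the $j$th number only, and preserves the root. Each pair therefore contributes with probability $2^{-N}$, and $\mathbb EB([0,\infty))=N/2$.

(b) Let $1\le q\le N/4$ and $r=N-q-1\ge N/2$. In the variables $(x_0,\dots,x_q,z_1,\dots,z_r)$, consider the $N+q-1$ constraints

$$\pm x_{k-1}-x_k\le2^{-k}\quad(1\le k\le q),\qquad r^{-1/2}x_q-z_j\le0\quad(1\le j\le r). \tag{16}$$

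Call the last $r$ constraints the *copies*. Put
$$w_k=(q+2-k)2^{-k},\qquad y(s)=(s,-w_1,\dots,-w_q,0,\dots,0).$$

Given $x_0\in[-1,1]$, set $x_k=|x_{k-1}|-2^{-k}$ and $z_j=r^{-1/2}x_q^+$. Then $|x_k|\le2^{-k}$. As a function of $x_0$, the coordinate $x_q$ has $2^q$ affine pieces, each with range $[-2^{-q},2^{-q}]$. On each piece, select the two *test points* where $x_q=\pm\delta$, with $\delta=2^{-q-1}$.

For $k<q$, the map $x_k\mapsto|x_q|$ is 1-Lipschitz and sends $0$ to $2\delta$. Thus $|x_k|\ge\delta$ at a test point. In each pair of constraints in (16), one is therefore tight, and the other has slack at least $2\delta$.

At a test point, define
$$u_{q+1}=x_q^+,\qquad u_k=w_k+x_k+\operatorname{sign}(x_k)u_{k+1}\quad(k=q,\dots,1).$$
Since $w_k=2^{-k}+2w_{k+1}$, induction gives $0\le u_k\le2w_k$. Give the tight constraint of the $k$th pair the multiplier $u_k$, and give the $j$th copy the multiplier $z_j$. The optimality conditions show that the test point is the projection of $y(s)$, where
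$$s=x_0+\operatorname{sign}(x_0)u_1,\qquad |s|\le q+2.$$
By monotonicity of the projection, these values of $s$ are ordered like the values of $x_0$. Each copy has multiplier $\delta/\sqrt r$ when $x_q=\delta$, and slack $\delta/\sqrt r$ when $x_q=-\delta$.

(c) Move the origin to $y(-q-2)$, and take $c=(-1,0,\dots,0)$. The test points now lie on the proximal path. The constraint matrix has norm at most $K$. The vector $b$, and the vectors $y,x,u$ at the test points, have norms at most $Kq$.

Fix a test point, and keep only the copies and the $q$ other tight constraints. Write this subsystem as $Dx\le b_D$. Without the column of $x_0$, the matrix $D$ has the form $S-\mathrm{Id}$, with $\|S\|\le1$ and $S^{q+1}=0$. Hence $\|D^\top u\|\ge\|u\|/(q+1)$ for all $u$. The multipliers solve
$$\min_{u\ge0}\ \tfrac12\|D^\top u\|^2-\langle u,Dy-b_D\rangle.$$

Perturb the matrix of the rows $h_i$ by at most $\epsilon\le1/(2q+2)$ in operator norm. This objective remains strongly convex with modulus $(2q+2)^{-2}$, and its gradient at the old solution changes by at most $Kq\epsilon$. Thus the multiplier vector, the point $y-D^\top u$, and the vector of all $m$ slacks change by at most $Kq^3\epsilon$ in Euclidean norm.

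Suppose that this quantity is at most $\delta/4$. The omitted constraints then remain satisfied, so the new point is the projection on the whole perturbed polyhedron. Moreover, the perturbation changes the status of at most $r/16$ copies at each test point. At least $7r/8$ copies therefore enter or leave between the two test points of each piece. The path has at least $2^qr/2$ breakpoints.

(d) Dividing the rows by $Kq$ gives admissible means. In the original scale, the noise then satisfies $\epsilon\le Kq\sigma\sqrt N$ with probability at least $1/2$. Hence there is an absolute constant $K_0\ge1$ such that
$$K_0q^42^q\sigma\sqrt N\le1\quad\Longrightarrow\quad \mathbb EB([0,\infty))\ge2^qN/8.$$
Take the largest $q\ge1$ satisfying the condition on the left. Then $q\le\log_2(1/\sigma)\le N/4$, as required, and maximality gives the second term of the theorem. If no such $q$ exists, then $\sqrt N/\sigma\le2K_0N$, and (a) suffices. □

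For small $\sigma$, this lower bound can be avoided by moving the center temporarily in a random direction. Set $M=\mathbb E\max_i\|a_i\|$. Gaussian concentration gives

$$M/\sigma\le1/\sigma+K(\sqrt n+\sqrt\lambda). \tag{17}$$

**Lemma 2.6.** Let $g$ be a standard Gaussian vector independent of $Q$. On a bounded open interval $S$, let $y(s)=\tau(s)g-t(s)c$, where $\tau>0$ and $t$ are fixed affine functions. Fix $R>0$ and a positive continuous function $v$. With $P$ as in Lemma 2.1, the expected number of breakpoints at which $\omega(x)\ge R$ and $\|Py'\|\le v(s)$ is at most
$$Kn\Big(\frac{\lambda M}{\sigma R}\Big)^{1/2}\int_S\frac{v(s)}{\sqrt{\tau(s)}}\,ds.$$

**Proof.** For a standard normal variable $\zeta$, integration of (5) gives

$$\mathbb P(0<\zeta+\mu\le\epsilon)\le\epsilon\big(5\sqrt\lambda\,\mathbb P(\zeta+\mu>0)+1/m\big). \tag{18}$$

Fix $s$, and put $\xi_i=\langle h_i,\nu(x^i(y))\rangle$. Conditioning on $g$ and the other rows, and using (18) and (4), we obtain
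$$\sum_i\mathbb P(0<\xi_i/\sigma\le\epsilon)\le Kn\sqrt\lambda\,\epsilon.$$

Next, fix a nonempty $Q$. If $u_i(y)>0$, the optimality conditions give $u_i(y+\theta a_i)=u_i(y)+\theta$ for all $\theta\ge-u_i(y)$. Given the component of $g$ orthogonal to $a_i$, the variable $\|a_i\|u_i/\tau$ is therefore either identically zero or of the form $(\zeta+\mu)^+$. Apply (18), use $|I|\le n$, and average over $Q$. This gives
$$\sum_i\mathbb P(0<Mu_i/\tau\le\epsilon)\le Kn\sqrt\lambda\,\epsilon.$$
Hence $Z_i=\min(\xi_i/\sigma,Mu_i/\tau)$ satisfies

$$\sum_i\mathbb P(0<Z_i(s)\le\epsilon)\le Kn\sqrt\lambda\,\epsilon. \tag{19}$$

Let $s_0$ be a counted breakpoint, with index $i$. In Lemma 2.1, $|r'|\le\|Pa_i\|v(s_0)$. On the side where $i$ is active, bounding the minimum by the geometric mean gives
$$0<Z_i(s)\le(\Delta(s_0)+o(1))|s-s_0|,\qquad \Delta=v\,\big(M/(\sigma R\tau)\big)^{1/2}.$$
The number of counted breakpoints is thus at most
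$$\liminf_{\epsilon\to0}\frac1\epsilon\sum_i\int_S\Delta(s)\,\mathbf 1\{0<Z_i(s)\le\epsilon\}\,ds.$$
Fatou's lemma and (19) complete the proof. □

**Algorithm 2.** Draw a standard Gaussian vector $g\in\mathbb R^{N+1}$, conditioned on $\|g\|\le3\sqrt N$. When projecting on $C$, use its first $N$ coordinates. Divide each phase of Algorithm 1 into *stages* at the parameter values $0,\pm1,\pm2,\pm4,\dots$. Stages that need no pivot are treated as before.

Suppose that any other stage moves the point to be projected from $y_0$ to $y_1$. Let $R$ be the power of two with $R\le\omega(x(y_0))<2R$, and set $\tau=R/(24\sqrt N)$. Follow the two routes
$$y_0\to y_1,\qquad\qquad y_0\to y_0+\tau g\to y_1+\tau g\to y_1,$$
making one pivot on each in turn, until one of them is complete.

In Phase I, the direct route ends if $z$ reaches zero. If this happens on the detour, the current point is the projection on $C$ of some $\tau'g$, with $0\le\tau'\le\tau$. The detour is then completed by decreasing $\tau'$ to zero, projecting on $C$. Either outcome supplies the start of Phase II.

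**Theorem 2.4.** Under (2), Algorithm 2 almost surely terminates with a correct answer. Its expected number of pivots is at most
$$K\Big(N+\min\big(\sqrt N/\sigma,\ N^{5/4}/\sqrt\sigma\big)\Big)L^3.$$

**Proof.** Each route ends at the projection of $y_1$, or ends Phase I at the projection of $0$ on $C$. Since $z_k$ is nonincreasing, a detour on which $z$ stays positive cannot skip a zero of $z_k$. Correctness now follows from Theorem 2.2.

A stage costs at most one plus twice the cost of the cheaper route, and hence at most three times the direct cost. This proves (3). For the other bound, we may therefore assume that $\sigma\le N^{-1/2}$. By (15) and (17), the ratio in (17) is then at most $K\sqrt\lambda/\sigma$ for both $C$ and $\hat C$. Conditioning on $g$ and $\gamma$ costs only a constant factor.

Fix a stage and a power of two $R$, and consider the event that this $R$ is selected. By (6), $R/2\le\omega\le4R$ on the direct route. Projections are nonexpansive and $\|\tau g\|\le R/8$. Hence $\omega\ge R/4$ on the whole detour, including its possible completion.

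Each leg parallel to $g$ lies in a segment $\{y_*+sg:0\le s\le\tau\}$ with $y_*\in\{y_0,y_1,0\}$, and there we may take $v=3\sqrt N$. On the middle leg, write $y=\tau g-tc$ with $t\ge0$; in Phase I, $c$ stands for $\pm(0,\dots,0,1)$. The identity $tPc=P(\tau g-x)$ allows us to take $v=5R\kappa(t)$. On every leg,
$$\int v/\sqrt{\tau(s)}\,ds\le KN^{1/4}\sqrt R.$$
By Lemma 2.6, applied with $R/4$, the detour cost multiplied by the indicator of our event has expectation at most $KN^{5/4}\sigma^{-1/2}\lambda^{3/4}$.

Let $T$ be the larger of the values used in (14) for $C$ and $\hat C$. There are at most $KL^2$ pairs consisting of a stage in $[-T,T]$ and a value $R\le T^2$. Their total contribution is at most $KN^{5/4}\sigma^{-1/2}L^3$.

We charge all other stages to the direct route. Those outside $[-T,T]$ contribute at most $K$, by (14). On the remaining stages, $\omega>T^2/2$. The proof of Lemma 2.2 remains valid with the indicator of $\{\omega(x^i)>T^2/2\}$ inserted, since this event does not involve row $i$. On this event, $\|\dot\nu^i_t\|\le2/T^2$. These stages therefore contribute at most $Km(1+1/\sigma)/T\le K$. □

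## 3. Computational Efficiency

**3.1.** Between pivots, the point and the multipliers are affine in the parameter. A ratio test finds the next breakpoint in $O(mN)$ operations. A factorization of the active normals is updated in $O(N^2)$ operations (Ref. 20). Algorithm 1 thus uses
$$O\big(mN(N+\sqrt N/\sigma)L^3\big)$$
arithmetic operations in expectation.

No threshold has to be supplied. Phase I finds a penalty parameter that gives feasibility. When (P) has a solution, the last piece of Phase II gives a valid value for Mangasarian's regularization parameter, which Ref. 1 noted is not known beforehand.

**3.2.** Disregarding logarithms, the bound for Algorithm 1 improves on that of Ref. 10 for $N^{-9/2}<\sigma\le1$. The bound for Algorithm 2 improves on it by a factor of at least $N^{3/2}$ for all $\sigma\le1$. Our estimates contain $\log(1/\sigma)$, whereas theirs does not; this matters when $\sigma$ is exponentially small.

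For $\sigma\ge N^{-1/2}$, both algorithms use $O(NL^3)$ expected pivots. Any method that starts from an empty active set and adds one constraint at a time needs $N$ pivots to reach a vertex.

**3.3.** The results concern a fixed proximal center and the penalty of Remark 2.1. They do not bound the work of the iteration in Ref. 1, whose center depends on the data and whose penalty is a sum of violations. Our paths cross faces of any dimension, so the results give no new bound for the simplex method itself. Nor do we claim an improvement on the arithmetic complexity of interior-point methods.
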